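# Lipschitz Bandits: The Exact Regret of Optimism and Its Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret lower bound for Lipschitz bandits is the value of a linear program, and the algorithms known to attain it solve or track that program. We determine what is lost by two policies that ignore it: the index policy CKL-UCB and Thompson sampling. For arms on a line, we find the exact asymptotic regret of CKL-UCB at every instance with a unique best arm. It is always within a universal constant of the lower bound. It *equals* the lower bound when the mean reward is concave (for Bernoulli rewards, when also no mean is below half of the best one). For Gaussian rewards, the same holds for Thompson sampling, and two thresholds appear in higher dimension. With $K$ arms in $\mathbb R^d$, $d\ge2$, the worst ratio to the lower bound has exact order $K^{(d-2)/(d-1)}$, so it is bounded only up to dimension two. For slowly varying rewards on a grid, every optimistic policy approaches the lower bound if and only if $d\le3$.

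## 1 Introduction

When arms are unrelated, the regret lower bound of Lai and Robbins (1985) is attained by simple rules such as KL-UCB (Garivier and Cappé, 2011) and Thompson sampling (Kaufmann et al., 2012). These rules are optimistic: they play an arm for as long as it could plausibly be the best. When arms are related, the lower bound becomes an optimization problem (Graves and Lai, 1997). Its solution may require playing an arm already known to be bad, because of what that arm reveals about others.

Magureanu, Combes and Proutiere (2014) reduced this problem to a linear program for Lipschitz bandits and proposed two algorithms. OSLB solves the program in every round and approaches the lower bound. CKL-UCB is an index policy, and is the one used in their experiments. They showed that it improves on KL-UCB, described this analysis as preliminary, and left open how its regret compares with the lower bound. Lattimore and Szepesvári (2017) then proved that optimism can be arbitrarily suboptimal in linear bandits. Later optimal algorithms for general structures are built around the optimization problem (Combes et al., 2017; Degenne et al., 2020).

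This paper determines when Lipschitz bandits need the linear program.

The closest earlier results are Theorem 4 of Magureanu et al. (2014) and the path-based bound of Gopalan et al. (2014) for Thompson sampling on finite parameter sets. Both are upper bounds only. Sharp constants for simple policies are known for unimodal rewards, where each constraint of the program involves a single arm (Combes and Proutiere, 2014; see also Wang, 2026). Liu et al. (2026) identify the allocation of LinUCB when gaps are small. Instance-dependent Lipschitz bounds based on covering numbers or integrals (Kleinberg et al., 2008; Potfer and Perchet, 2026) do not identify the leading constant. For the sample complexity of noisy certified optimization, Zhao (2026) finds the optimal constant at smooth functions. That paper also proves an integral formula, up to constants, which holds for all Lipschitz functions only in dimension one.

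**Our contributions.**

(a) On the line, we prove that the exploration rates of CKL-UCB converge, and are proportional to the stationary law of an explicit Markov chain. This gives its exact asymptotic regret.

(b) We prove that this regret is within a universal constant of the lower bound. We also prove that CKL-UCB is asymptotically optimal for concave rewards, whatever the positions of the arms. For Bernoulli rewards this needs a condition on the range of the means, which cannot be dropped.

(c) We show that the worst-case price of optimism in $\mathbb R^d$ is $\Theta(K^{(d-2)/(d-1)})$. In the plane, this also gives a packing formula for the lower bound.

(d) In dimensions one to three, we show that discretizing a smooth reward function and running CKL-UCB loses a factor that tends to one with the mesh. From dimension four on, CKL-UCB can lock into a suboptimal allocation even when all gaps are equal.

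Results (c) and (d) are for Gaussian rewards. All proofs are in the appendix.

## 2 Models

There are $K\ge2$ arms at distinct points $x_1,\dots,x_K$ of Euclidean space $\mathbb R^d$. Their means satisfy $|\theta_i-\theta_k|\le L|x_i-x_k|$ for a known $L$. Rescaling the positions, we take $L=1$. Rewards are independent, and are either Bernoulli with means in $(0,1)$ or Gaussian with variance one. We write $I(p,\lambda)$ for the KL divergence between the laws with means $p$ and $\lambda$. We set $I^+(p,\lambda)=I(p,\lambda)$ if $p<\lambda$, and $I^+(p,\lambda)=0$ otherwise. In both models, $I(p,\lambda)\ge(p-\lambda)^2/2$.

Throughout, the best arm $k^\star$ is unique. Its mean is $\theta^\star$, the other arms form the set $\mathcal K^-$, and $\Delta_k=\theta^\star-\theta_k$. Let $t_k(n)$ and $\hat\theta_k(n)$ be the number of plays and the empirical mean of arm $k$ before round $n$, and let $t(n)=(t_k(n))_{k\in\mathcal K^-}$. The pathwise and expected regrets are
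$$\tilde R(T)=\langle\Delta,t(T+1)\rangle,\qquad R(T)=\mathbb E[\tilde R(T)].$$
For a vector $c$ and a set $W$ of arms, $c(W)=\sum_{k\in W}c_k$. The symbol $\kappa_d$ denotes a positive constant that depends only on $d$ and may change between occurrences.

## 3 Regret Lower Bound

For $i,k\in\mathcal K^-$, define
$$a_{ik}=I^+(\theta_i,\theta^\star-|x_i-x_k|),\qquad J_k(c)=\sum_{i\in\mathcal K^-}c_ia_{ik},\qquad m_{ik}=(\Delta_i-|x_i-x_k|)_+ .$$
Here $a_{ik}$ is the evidence that one play of $i$ gives against the optimality of $k$. We write $A=(a_{ik})$. For Gaussian rewards, $a_{ik}=m_{ik}^2/2$. The Lipschitz condition gives
$$m_{ik}\le\min(\Delta_i,\Delta_k).\tag{1}$$

Call $c\ge0$ *feasible* if $J_k(c)\ge1$ for all $k\in\mathcal K^-$, and let
$$C(\theta)=\min\{\langle\Delta,c\rangle: c\text{ feasible}\}.$$
Any policy whose regret is $o(T^a)$ at every instance, for every $a>0$, satisfies $\liminf R(T)/\log T\ge C(\theta)$ (Magureanu et al., 2014, Theorem 1; Combes et al., 2017, Theorem 1).

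Call $S\subset\mathcal K^-$ a *packing* if the open balls $B(x_k,2\Delta_k)$, $k\in S$, are disjoint. Set
$$P(\theta)=\max_{S\text{ packing}}\ \sum_{k\in S}\frac1{\Delta_k}.$$

**Theorem 1.** *For Gaussian rewards and $d\ge2$, we have $P(\theta)\le\kappa_dK^{(d-2)/(d-1)}C(\theta)$.*

Theorem 4 will give $C(\theta)\le\kappa_dP(\theta)$. In the plane, and hence on the line, $C$ and $P$ are therefore equal up to universal constants.

## 4 Algorithms

### 4.1 The CKL-UCB Algorithm

Let $f(n)=\log n+(3K+1)\log\log n$. The index $b_k(n)$ is the supremum of those $q\ge\hat\theta_k(n)$, with $q\le1$ for Bernoulli rewards, that satisfy
$$\sum_{i=1}^Kt_i(n)\,I^+(\hat\theta_i(n),q-|x_i-x_k|)\le f(n).\tag{2}$$
If there is no such $q$, then $b_k(n)=\hat\theta_k(n)$. The term $i=k$ alone gives
$$\hat\theta_k(n)\le b_k(n)\le\hat\theta_k(n)+\sqrt{2f(n)/t_k(n)}.\tag{3}$$
The *leader* is an arm with the largest empirical mean. After two arbitrary rounds, the algorithm of Magureanu et al. (2014) acts as follows.

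1. If some arms have $t_k(n)<\log\log n$, play one of them. We call such a round *forced*.
2. Otherwise, if no index exceeds that of the leader, play the leader.
3. Otherwise, play a least played arm among those whose index exceeds that of the leader.

### 4.2 Thompson Sampling

We consider this policy for Gaussian rewards. Fix a compact interval containing all the $\theta_i$ in its interior, and let $\Theta$ be the convex body of Lipschitz vectors with values in that interval. The prior is any density on $\Theta$ bounded away from zero and infinity. In each round, the policy draws a vector from the posterior and plays its best arm.

### 4.3 Optimistic Policies

Say that a run is *$\epsilon$-balanced from round $N$* if the following hold for all $n\ge N$ and $k\in\mathcal K^-$.

- **(B1)** $J_k(t(n))\ge(1-\epsilon)\log n$.
- **(B2)** If $k$ is played in round $n$, then $J_k(t(n))\le(1+\epsilon)\log n$ or $t_k(n)\le\epsilon\log n$.

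Thus the evidence against each arm is kept near or above $\log n$, and an arm is played essentially only when the evidence against it runs short. We call a policy *optimistic* if it has two properties at the instance considered.

- **(O1)** There are a constant $M$ and an integrable $Z$ such that $t_k(n)\le M\log n+Z$ for all $n$ and all $k\in\mathcal K^-$.
- **(O2)** Almost surely, for every $\epsilon>0$, the run is $\epsilon$-balanced from some round.

## 5 Regret Analysis

### 5.1 Exploration Paths

A *path on $[s_0,1]$* is a Lipschitz map $y:[s_0,1]\to\mathbb R_+^{\mathcal K^-}$ with nondecreasing coordinates such that, for every $k$,
$$J_k(y(s))\ge s\ \text{ for all }s,\qquad y_k'(s)\,\big(J_k(y(s))-s\big)=0\ \text{ for almost all }s.\tag{4}$$
An *exploration path* is a path on $[0,1]$ with $y(0)=0$. Let $\underline U(\theta)$ and $\overline U(\theta)$ be the infimum and supremum of $\langle\Delta,y(1)\rangle$ over exploration paths. Since $y(1)$ is feasible, $\underline U(\theta)\ge C(\theta)$.

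System (4) is a Skorokhod problem (Harrison and Reiman, 1981). We obtain it as a fluid limit in logarithmic time, following a method from queueing theory (Dai, 1995).

**Theorem 2.** *(i) CKL-UCB is optimistic, and remains so after any fixed finite initial sequence of plays. For Gaussian rewards, Thompson sampling is optimistic.*

*(ii) Under an optimistic policy, almost surely every limit point of $t(T)/\log T$ is the endpoint of an exploration path. Moreover,*
$$\underline U(\theta)\le\liminf_{T\to\infty}\frac{R(T)}{\log T}\le\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\overline U(\theta).$$

### 5.2 Arms on a Line

Let $d=1$. Given a vector indexed by $\mathcal K^-$, interpolate it linearly between the suboptimal arms and extend it by constants outside them. Let $Q_{ik}$ be the jump in slope at $x_k$ of the function obtained from row $i$ of $A$. We use the condition

**(H)** the rewards are Gaussian, or they are Bernoulli with $\min_i\theta_i\ge\theta^\star/2$.

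**Theorem 3.** *Let $d=1$.*

*(i) $Q$ generates an irreducible Markov chain. The system $J_k(c)=1$, $k\in\mathcal K^-$, has a unique solution $c^\circ$, which is a positive multiple of the stationary law of this chain. Under every optimistic policy,*
$$\frac{t(T)}{\log T}\to c^\circ\ \text{ almost surely},\qquad\frac{R(T)}{\log T}\to U(\theta):=\langle\Delta,c^\circ\rangle .$$

*(ii) $U(\theta)\le\kappa_1C(\theta)$ for a universal constant $\kappa_1$. Under (H), $U(\theta)\le2C(\theta)$.*

*(iii) Under (H), if $\theta$ is the restriction of a concave function, then $U(\theta)=C(\theta)$.*

For example, CKL-UCB is asymptotically optimal on every discretization, with a unique best arm, of the triangular function in the experiments of Magureanu et al. (2014).

Neither assumption in (iii) can be dropped. Take Gaussian arms at $-1,0,1,3$ with gaps $2,3,2,0$. Then $c^\circ=(5/14,1/7,5/14)$ and $U=13/7$, while $(0,1/2,0)$ is feasible and costs $3/2$.

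Next take Bernoulli arms at $\epsilon^2,\ p-\epsilon,\ p$ with $\theta_i=x_i$, and let $\epsilon\to0$. Then $U\sim2p(1-p)/\epsilon$. Exploring only the lowest arm costs $(1+o(1))p/\epsilon$, which is smaller when $p<1/2$.

### 5.3 The Worst Case in Higher Dimension

**Theorem 4.** *Consider Gaussian rewards and $d\ge2$. Every instance satisfies $\overline U(\theta)\le\kappa_dP(\theta)$, and hence*
$$\overline U(\theta)\le\kappa_dK^{(d-2)/(d-1)}C(\theta).$$
*For every $K\ge3$, some instance satisfies $\underline U(\theta)\ge\kappa_d^{-1}K^{(d-2)/(d-1)}C(\theta)$.*

In the plane, solving the program therefore saves at most a constant factor. In three dimensions it can save a factor of order $\sqrt K$, and no more.

### 5.4 Slowly Varying Rewards

The bad instances in Theorem 4 use the full slope allowed by the Lipschitz condition. Near an interior maximum, a smooth function has almost no slope. In that regime the critical dimension is different.

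The *grid of mesh $h=2^{-j}$* consists of the centres of the dyadic cells of side $h$ in $[0,1]^d$. An instance is *$\eta$-flat* if $\theta$ is $\eta$-Lipschitz and its arms form such a grid. We allow one further arm at distance one from the cube, which must then be the best arm.

**Theorem 5.** *Consider Gaussian rewards.*

*(i) If $d\le3$ and $\eta$ is below a universal constant, every $\eta$-flat instance, of any mesh, satisfies*
$$\overline U(\theta)\le(1+\kappa_d\eta^{1/4})\,C(\theta).$$

*(ii) Let $d\le3$. Let $F$ be a $1$-Lipschitz $C^1$ function on $[0,1]^d$ whose maximizers are interior, and let $\theta^h$ be its restriction to the grid of mesh $h$. Then $\overline U(\theta^h)/C(\theta^h)\to1$ as $h\to0$ along meshes with a unique best arm.*

*(iii) If $d\ge4$, there is $\gamma_d>1$ with the following property. For every $\eta>0$, there is an $\eta$-flat instance on which CKL-UCB satisfies*
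$$\mathbb P\Big[\liminf_{T\to\infty}\tilde R(T)/\log T\ge\gamma_dC(\theta)\Big]>0.$$
*A suitable fixed initial sequence of plays makes this probability as close to one as desired. One may take $\gamma_{24}=99$.*

The threshold comes from a classical fact: $(1-|x|)_+^\nu$ is positive definite on $\mathbb R^d$ if and only if $\nu\ge(d+1)/2$ (Askey, 1973; Golubov, 1981). Here $\nu=2$, because the KL divergence is quadratic. Positive definiteness forces optimism to explore as efficiently as a uniform allocation. Without it, patterned allocations can sustain themselves. Bramoullé et al. (2014) use a similar spectral criterion, and the same type of quadratic potential, for public goods games on networks.

## 6 Conclusion

The value of solving the linear program depends on the dimension. On the line, optimism has an explicit regret constant, which under (H) is optimal for concave rewards. Optimism stays within a constant factor of the lower bound up to dimension two, and remains nearly exact for slowly varying rewards up to dimension three.

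All these results let the horizon grow with the arms fixed. We have not found the best constant in Theorem 3(ii). Without the initial sequence, we have no uniform lower bound on the probability in Theorem 5(iii).

## Appendix A. Proof of Theorem 1

Let $S$ be a packing and let $c$ be feasible. By (1),
$$\sum_{k\in S}\frac1{\Delta_k}\le\sum_ic_i\sum_{k\in S}\frac{m_{ik}^2}{2\Delta_k}\le\frac12\sum_ic_i\sum_{k\in S}m_{ik}.$$

Fix $i$ and consider the sphere of radius $\Delta_i$ around $x_i$. If $m_{ik}>0$, some point $z_k$ of this sphere is at distance $m_{ik}$ from $x_k$. The cap cut out by $B(z_k,m_{ik})$ lies in $B(x_k,2\Delta_k)$, so these caps are disjoint.

Since $m_{ik}\le\Delta_i$, comparing areas gives $\sum_{k\in S}m_{ik}^{d-1}\le\kappa_d\Delta_i^{d-1}$. By Hölder's inequality, $\sum_{k\in S}m_{ik}\le\kappa_dK^{(d-2)/(d-1)}\Delta_i$. Substitute this above and minimize over $c$. ∎

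## Appendix B. Proof of Theorem 2

We draw the reward sequences of all arms in advance, and write $\bar X_i(t)$ for the average of the first $t$ rewards of arm $i$. In this appendix, constants may depend on the instance.

### B.1 Proof of (ii)

**Lemma 6.** *For each $j$, consider a run that is $\epsilon_j$-balanced from round $N_j$, and a round $n_j\ge N_j$. Suppose that*
$$\epsilon_j\to0,\qquad N_j\to\infty,\qquad\frac{\log N_j}{\log n_j}\to s_0,\qquad\frac{t(N_j)}{\log n_j}\to y^0.$$
*Then a subsequence of the maps $y^j(s)=t(\max(N_j,\lfloor n_j^s\rfloor))/\log n_j$ converges uniformly on $[s_0,1]$ to a path with $y(s_0)=y^0$.*

**Proof.** In an $\epsilon$-balanced run, for $N\le n\le n'$,
$$t_k(n')-t_k(n)\le\frac{\log(n'/n)+2\epsilon\log n'}{a_{kk}}+\epsilon\log n'+1.$$
To see this, let $n''$ be the last round of $[n,n')$ in which $k$ is played, if there is one. By (B1) and (B2), either $t_k(n'')\le\epsilon\log n'$, or
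$$a_{kk}(t_k(n'')-t_k(n))\le J_k(t(n''))-J_k(t(n))\le(1+\epsilon)\log n'-(1-\epsilon)\log n.$$

The $y^j$ are thus nondecreasing, and uniformly Lipschitz up to a vanishing error. The Arzelà–Ascoli argument gives a Lipschitz subsequential limit with $y(s_0)=y^0$. By (B1), $J_k(y(s))\ge s$.

Suppose this inequality is strict on a compact interval. For large $j$, (B2) allows a play of $k$ in the corresponding rounds only while $t_k\le\epsilon_j\log n_j$. Hence $y_k$ is constant on that interval. This proves (4). ∎

Now take a run satisfying (O1) and (O2), and any sequence $n_j\to\infty$. Choose $N_j\to\infty$ with $\log N_j/\log n_j\to0$. Lemma 6 applies with $s_0=0$ and $y^0=0$, which proves the almost sure claim. By (O1), $\tilde R(T)/\log T$ is dominated by an integrable variable. Fatou's lemma and its reverse give the bounds in expectation. ∎

### B.2 Proof of (i) for CKL-UCB

*Property (O1).* Let $\delta_0=\min_{k\in\mathcal K^-}\Delta_k/4$ and $Y_i=\sup_t\,tI^+(\bar X_i(t),\theta_i-\delta_0)$. For $p\le\theta_i-\delta_0$ we have
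$$I(p,\theta_i)\ge I(p,\theta_i-\delta_0)+I(\theta_i-\delta_0,\theta_i).$$
Chernoff's bound therefore gives $\mathbb P[Y_i\ge u]\le\sum_te^{-u-t\delta_0^2/2}=O(e^{-u})$ for $u>0$.

If $b_{k^\star}(n)<\theta^\star-\delta_0$, then (2) and the Lipschitz condition imply $\sum_iY_i>f(n)$. The $Y_i$ are independent, so this has probability $O(f(n)^Ke^{-f(n)})$, which is summable. The number of such rounds has finite mean.

Let $\tau_i$ be the last $t$ with $|\bar X_i(t)-\theta_i|>\delta_0$, or zero if there is none. It also has finite mean. Suppose that $k\in\mathcal K^-$ is played in an unforced round with $b_{k^\star}\ge\theta^\star-\delta_0$ and $t_k>\tau_k$. There are two cases.

- If $b_k\ge\theta^\star-\delta_0$, then (3) gives $t_k\le f(n)/(2\delta_0^2)$.
- Otherwise, the leader's index is at most $b_k<\theta^\star-\delta_0\le b_{k^\star}$. Rule 3 then applies with $k^\star$ as a candidate, so $t_k\le t_{k^\star}$. Also $\hat\theta_{k^\star}$ is at most the leader's index, so $t_{k^\star}\le\tau_{k^\star}$.

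Forced plays occur only while $t_k<\log\log n$. This proves (O1).

*Property (O2).* Forced exploration makes every count diverge, so all empirical means converge almost surely. Hence (O2) follows from (O1) and the next lemma. A finite initial sequence affects neither argument.

**Lemma 7.** *Given $\epsilon\in(0,1)$ and $M$, there are $\delta>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, that $t_k(N)\le M\log N$ for all $k\in\mathcal K^-$, and that CKL-UCB is used from round $N$ on. Suppose also that all empirical means stay within $\delta$ of the true means from round $N$ on. Then (B2) holds for $n\ge N$, and (B1) holds for $n\ge2N$.*

**Proof.** Take $\delta\le\delta_0$, so that $k^\star$ is the leader. An unforced play of $k\ne k^\star$ requires $b_k>\theta^\star-\delta$, and hence $t_k\le f(n)/(2\delta_0^2)$. Thus $t_k(n)\le M'\log n$ for $n\ge N$, with $M'$ independent of $\delta$. For large $N_0$, it follows that $t_{k^\star}(n)\ge n/2$ and $b_{k^\star}(n)\le\theta^\star+2\delta$.

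Let $|q-\theta^\star|\le3\delta$. For small $\delta$, the term $i=k^\star$ in (2) vanishes. By continuity of $I^+$, the remaining sum is within $(\epsilon/2)\log n$ of $J_k(t(n))$. Taking $q=\theta^\star-\delta$ proves (B2) in unforced rounds. In forced rounds, $t_k(n)<\log\log n\le\epsilon\log n$.

Suppose that (B1) fails for $k$ at some $n\ge2N$. Then $q=\theta^\star+3\delta$ satisfies (2) throughout $[n/2,n]$. In all these rounds $b_k>b_{k^\star}$, so $k^\star$ is not played. This contradicts the logarithmic bound on the other counts. ∎

### B.3 Proof of (i) for Thompson Sampling

Write $\|v\|_n^2=\sum_{i=1}^Kt_i(n)v_i^2$ and $G_n=\|\theta-\hat\theta(n)\|_n^2/2$. The likelihood is proportional to $\Lambda_n(\lambda)=\exp(-\|\lambda-\hat\theta(n)\|_n^2/2)$. Let $p_k(n)$ be the conditional probability of playing $k$ in round $n$.

*Property (O1).* Choose $\alpha\in(0,1)$ such that $k^\star$ is the best arm throughout $\theta+\alpha(\Theta-\theta)$. As $\Lambda_n$ is log-concave and at most one,
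$$\Lambda_n(\theta+\alpha(\lambda-\theta))\ge e^{-(1-\alpha)G_n}\Lambda_n(\lambda).$$
Integrating gives $p_{k^\star}(n)\ge c\,e^{-(1-\alpha)G_n}$ for a constant $c>0$.

Let $W_i=\max_{t\le n}t(\bar X_i(t)-\theta_i)^2/2$. On a block $u\le t\le\gamma u$, the Gaussian maximal inequality bounds the tail of this maximum at $x$ by $2e^{-x/\gamma}$. Taking $\gamma$ close to one and summing over blocks gives $\mathbb Ee^{aW_i}=O(\log n)$ for every $a<1$. By independence, the probabilities of the events $\sum_iW_i>(1+\alpha/2)\log n$ are summable.

Outside that event, $p_{k^\star}(n')\ge cn^{-1+\alpha/2}$ for all $n'\le n$. Condition on the reward sequences and compare with a binomial variable. Outside events of summable probability, we then have $t_{k^\star}(n)\ge n^{\alpha/3}$ and $G_n\le2\log n$.

Suppose in addition that $t_k(n)\ge M\log n$ and that $n$ is large. Every $\lambda$ with $\lambda_k\ge\lambda_{k^\star}$ satisfies $\|\lambda-\theta\|_n^2\ge M\Delta_k^2(\log n)/2$. Integration over $\theta+n^{-1/2}(\Theta-\theta)$ gives $\int_\Theta\Lambda_n\ge n^{-K/2-3}$. For large $M$, the triangle inequality yields $p_k(n)\le n^{-2}$. This proves (O1).

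*Property (O2).* Almost surely, $t_k(n)=O(\log n)$ on $\mathcal K^-$ and $t_{k^\star}(n)\sim n$. The law of the iterated logarithm gives $G_n=O(\log\log n)$. Uniformly on $\Theta$, therefore,
$$-\log\Lambda_n(\lambda)=\tfrac12t_{k^\star}(\lambda_{k^\star}-\hat\theta_{k^\star})^2+\tfrac12\sum_{i\in\mathcal K^-}t_i(\lambda_i-\theta_i)^2+o(\log n).$$
Let $E_k\subset\Theta$ be the set where $k$ is best. Set $m_{ik}=0$ when $i$ or $k$ is $k^\star$, and $J_{k^\star}=0$. We claim that, for every $k$,
$$\int_{E_k}\Lambda_n=n^{-1/2}\exp\big(-J_k(t(n))+o(\log n)\big).\tag{5}$$

For the upper bound, fix $\delta>0$. The region $|\lambda_{k^\star}-\theta^\star|>\delta$ contributes an amount exponentially small in $n$. On the rest of $E_k$, the Lipschitz condition gives $|\lambda_i-\theta_i|\ge m_{ik}-\delta$. Integration in $\lambda_{k^\star}$ supplies the factor $n^{-1/2}$.

For the lower bound, let $\lambda^k_i=\theta_i+m_{ik}$, so that $\lambda^k\in\Theta$. Let $\nu$ be the constant vector $\theta^\star$, with coordinate $k$ raised slightly if $k\ne k^\star$. The point $(1-\delta)\lambda^k+\delta\nu$ is interior to $E_k$, and its coordinate $k^\star$ equals $\theta^\star$. Integrate over a small fixed cube around it. Letting $\delta\to0$ in both bounds proves (5).

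Thus $p_k(n)=\exp(-J_k(t(n))+o(\log n))$. We use Lévy's extension of the Borel–Cantelli lemma: the number of occurrences of adapted events is finite if the sum of their conditional probabilities converges, and is asymptotic to that sum otherwise.

The sum of $p_k(n)$ over rounds with $J_k(t(n))>(1+\epsilon)\log n$ converges, which gives (B2). If (B1) failed for infinitely many $n$, then $\sum_{n/2\le n'<n}p_k(n')\ge n^{\epsilon/2}$ for infinitely many $n$. This contradicts $t_k(n)=O(\log n)$. ∎

## Appendix C. Proof of Theorem 3

We use a one-dimensional form of Frostman's maximum principle. Convexity plays a related role for symmetric kernels in Alfonsi et al. (2012). Our matrix is not symmetric, and its rows and columns need separate arguments.

**Lemma 8.** *For each $i\in\mathcal K^-$, let $u_i$ be a continuous function on an interval containing the suboptimal arms. Suppose that, on each side of $x_i$, it is convex and nonincreasing in the distance to $x_i$. If $c\ge0$ and $c\ne0$, then $\sum_ic_iu_i$ attains its maximum at some $x_i$ with $c_i>0$.*

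**Proof.** The sum is convex between consecutive points of the support of $c$. It is nonincreasing as one moves outward from the two extreme points of that support. ∎

### C.1 Proof of (i)

The functions $\psi_i(x)=I^+(\theta_i,\theta^\star-|x-x_i|)$ satisfy Lemma 8, and $a_{ik}=\psi_i(x_k)$. Their convexity and monotonicity give $Q_{ik}\ge0$ for $k\ne i$. Each row of $Q$ sums to zero by telescoping. Near $x_i$, the function $\psi_i$ is strictly convex and strictly monotone on each side. Hence $Q_{ik}>0$ whenever $i$ and $k$ are neighbours in $\mathcal K^-$. So $Q$ is an irreducible generator. Let $\pi$ be its stationary law.

The vector $(J_k(c))_k$ is constant exactly when all its jumps in slope vanish. This means $c^\top Q=0$, or equivalently that $c$ is a multiple of $\pi$. Since $J_k(\pi)>0$, the claims about $c^\circ$ follow.

Let $y$ be an exploration path and put $e_k(s)=J_k(y(s))-s\ge0$. At almost every $s$, if $y_k'(s)>0$ then $e_k$ has a minimum at $s$, so $e_k'(s)=0$. Thus $J_k(y'(s))=1$ on the support of $y'(s)$. Lemma 8 gives $J_k(y'(s))\le1$ for every $k$.

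Hence $e_k'\le0$ almost everywhere. As $e_k(0)=0$, we obtain $e_k\equiv0$, and therefore $y(s)=sc^\circ$. Theorem 2 completes the proof. ∎

### C.2 Proof of (ii) and (iii)

Let $\theta(x)$ be the linear interpolation of the suboptimal means, on the interval spanned by the suboptimal arms. Define
$$g_k(x)=\frac{I^+(\theta(x),\theta^\star-|x-x_k|)}{\theta^\star-\theta(x)},\qquad\text{so that}\qquad g_k(x_i)=\frac{a_{ik}}{\Delta_i}.$$
Write $I_0(p,\lambda)=(\lambda-p)^2/2$ for the Gaussian divergence. The Bernoulli divergence is $I_1+I_2$, where
$$I_1(p,\lambda)=p\log(p/\lambda)-p+\lambda,\qquad I_2(p,\lambda)=I_1(1-p,1-\lambda).$$
Define $g_k^j$ as $g_k$, with $I_j$ in place of $I$. The next two lemmas are proved in Section C.3.

**Lemma 9.** *(a) If $x'$ lies between $x_k$ and $x$, then $g_k^j(x)\le g_k^j(x')$, except possibly when $j=1$ and $\theta(x)<\theta^\star/2$.*

*(b) If $\theta(\cdot)$ is concave, then $g_k^j$ is convex on each side of $x_k$.*

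In any dimension, a *cluster at scale $r$* is a set of suboptimal arms with gaps in $[r,2r]$ and diameter at most $r/2$. Within a cluster, $m_{ik}\ge r/2$.

**Lemma 10.** *Suppose that $w\ge0$ gives mass at most $M/r$ to every cluster at scale $r$, for all $r$. Then each $W\subset\mathcal K^-$ contains a packing $S$ with $w(W)\le\kappa_dM\sum_{k\in S}1/\Delta_k$.*

Apply Brouwer's theorem to the map with coordinates
$$\mu\mapsto\Big(1-\sum_{k\ne i}\mu_kg_k(x_i)\Big)_+\Big/g_i(x_i)$$
on the box $\prod_i[0,1/g_i(x_i)]$. We obtain $\mu\ge0$ such that $\Psi=\sum_k\mu_kg_k$ satisfies $\Psi(x_i)\ge1$ for all $i$, with equality when $\mu_i>0$. Since $J_k(c^\circ)=1$ for all $k$, every feasible $c$ satisfies
$$U(\theta)\le\sum_ic_i^\circ\Delta_i\Psi(x_i)=\sum_k\mu_k\le\sum_k\mu_kJ_k(c)=\sum_ic_i\Delta_i\Psi(x_i).\tag{6}$$

*Concave rewards.* Under the assumptions of (iii), Lemmas 8 and 9 give $\Psi\le1$. Then (6) gives $U(\theta)\le C(\theta)$, which proves (iii).

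*The factor two.* In the Bernoulli model, call arm $i$ *low* if $\theta_i<\theta^\star/2$. Set $a'_{ik}=\Delta_ig_k^2(x_i)$ for low arms, and $a'_{ik}=a_{ik}$ otherwise.

Fix $i$, and let $x_l\le x_i$ be the nearest point of the support of $\mu$ on its left, if there is one. Lemma 9(a) gives $\sum_{k:x_k\le x_i}\mu_ka'_{ik}\le\Delta_i\Psi(x_l)=\Delta_i$. The same argument applies on the right, so
$$\sum_k\mu_ka'_{ik}\le2\Delta_i.\tag{7}$$
Under (H) there are no low arms, and (6) gives $U(\theta)\le2C(\theta)$.

*General Bernoulli rewards.* Since $I_1(p,\lambda)\le\lambda-p$ for $p\le\lambda$, low arms satisfy $a_{ik}\le a'_{ik}+m_{ik}$. Let $c$ attain $C(\theta)$, and let
$$W=\Big\{k:\sum_{i\text{ low}}c_im_{ik}\ge1/2\Big\}.$$
Outside $W$ we have $\sum_ic_ia'_{ik}\ge1/2$. Hence (7) gives $\mu(\mathcal K^-\setminus W)\le4C(\theta)$.

We also have $a_{ik}\ge m_{ik}^2/(2\theta^\star)$, by (8) below. Evaluating $\Psi$ at a support point of $\mu$ within a cluster at scale $r$ shows that the cluster has mass at most $16\theta^\star/r$. Lemma 10 gives a packing $S\subset W$ with $\mu(W)\le\kappa_1\theta^\star\sum_{k\in S}1/\Delta_k$.

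If $m_{ik}>0$, then $B(x_k,2\Delta_k)$ contains one of the two points $x_i\pm\Delta_i$. For each $i$, this happens for at most two $k\in S$. Using (1), and $\Delta_i>\theta^\star/2$ for low arms,
$$\sum_{k\in S}\frac1{\Delta_k}\le2\sum_{i\text{ low}}c_i\sum_{k\in S}\frac{m_{ik}}{\Delta_k}\le4\sum_{i\text{ low}}c_i\le\frac{8C(\theta)}{\theta^\star}.$$
Thus $\sum_k\mu_k\le\kappa_1C(\theta)$, and (6) proves (ii). ∎

### C.3 Proofs of the Lemmas

**Proof of Lemma 9.** With $v_0(z)=1$, $v_1(z)=z$ and $v_2(z)=1-z$, we have
$$I_j(p,\lambda)=(\lambda-p)^2\int_0^1\frac{\tau\,d\tau}{v_j(p+\tau(\lambda-p))}.\tag{8}$$
For $\lambda\le\theta^\star$ and $p<\theta^\star$, let $G(p,\lambda)=I_j^+(p,\lambda)/(\theta^\star-p)$. This function is $C^1$ and nondecreasing in $\lambda$. It is nonincreasing in $p$, because $I_j^+(\cdot,\lambda)$ is convex and vanishes at $\theta^\star$.

(a) Lowering $p$ and $\lambda$ by the same amount does not increase $G$ when $j=0$ or $j=2$, by (8). The same is true for $j=1$ as long as $p\ge\theta^\star/2$, since $(\theta^\star-p)(p+\tau(\lambda-p))$ then does not decrease.

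In passing from $x'$ to $x$, the argument $\lambda$ falls by $|x-x'|$, and $p$ falls by at most this amount. The three monotonicity properties prove (a).

(b) By reflection, it suffices to consider $x>x_k$. Put $p=\theta(x)$, $\lambda=\theta^\star-(x-x_k)$ and $b=p'\in[-1,1]$. The derivative of $g=g_k^j$ is $b\,\partial_pG-\partial_\lambda G$. At a kink of $\theta(\cdot)$, the slope $b$ decreases, so $g'$ does not decrease. Where $p\ge\lambda$, we have $g=0$.

It remains to check $g''\ge0$ where $b$ is constant and $p<\lambda$. Let $H=I_j(p,\lambda)$, $D=\theta^\star-p$ and $\rho=(\lambda-p)/D\in(0,1]$. Then
$$Dg''=H''+2bH'/D+2b^2H/D^2.$$
For $j=0$, this equals $(1+b-b\rho)^2$.

For the other two cases, given $z\in(0,1)$, write $w=1-z$ and $\ell=-\log z$. The power series of $\ell$ gives
$$w\le\ell\le w/z,\qquad\ell-w\le w^2/(2z).\tag{9}$$

For $j=1$, take $z=p/\lambda$. Then $H=\lambda(w-z\ell)$, $H'=-(b\ell+w)$ and $H''=(b+z)^2/(z\lambda)$. Hence
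$$\lambda Dg''=\frac{(z+b(1-\rho))^2}{z}+b^2\rho\Big[\frac{2-\rho}{z}-\frac{2\ell}{w}+\frac{2\rho(w-z\ell)}{w^2}\Big].$$
The bracket is affine in $\rho$. It equals $2(1/z-\ell/w)$ at $\rho=0$, and $1/z-2(\ell-w)/w^2$ at $\rho=1$. Both values are nonnegative by (9).

For $j=2$, take $z=(1-\lambda)/(1-p)$. Then $H=(1-p)(\ell-w)$, $H'=-(b\ell+w/z)$ and $H''=(b+1/z)^2/(1-p)$. Hence
$$(1-p)Dg''=\Big(\frac1z+b(1-\rho)\Big)^2+b^2\rho\Big[2-\rho-\frac{2\ell}{w}+\frac{2\rho(\ell-w)}{w^2}\Big].$$
Since $|b|\le1$, the square is at least $(w/z+\rho)^2\ge\rho(\rho+2w/z)$. By (9), the bracket is at least $-(\rho+2w/z)$. The sum is therefore nonnegative. ∎

**Proof of Lemma 10.** We use a Vitali selection, starting from the smallest balls. Scan $W$ by increasing gap, and keep $k$ if $B(x_k,2\Delta_k)$ misses all balls kept so far. Every $i\in W$ can then be assigned to a kept $k$ with $\Delta_k\le\Delta_i$ and $|x_i-x_k|<4\Delta_i$.

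For $r=2^l\Delta_k$ with $l\ge0$, the arms assigned to $k$ with gaps in $[r,2r)$ lie in $B(x_k,8r)$. They split into at most $\kappa_d$ clusters, and so have mass at most $\kappa_dM2^{-l}/\Delta_k$. Sum over $l$ and $k$. ∎

## Appendix D. Proof of Theorem 4

Let $y$ be an exploration path and let $W$ be a cluster at scale $r$. Whenever $\sum_{k\in W}y_k(s)>8/r^2$, every $k\in W$ has $J_k(y(s))>1\ge s$, so this sum cannot grow. Therefore
$$\sum_{k\in W}\Delta_ky_k(1)\le16/r.\tag{10}$$
Lemma 10 gives $\overline U(\theta)\le\kappa_dP(\theta)$. Theorem 1 gives the second bound.

For the converse we adapt the cone example of Bachoc et al. (2021). Choose $\epsilon\le1/2$ of order $K^{-1/(d-1)}$ such that the unit sphere contains $K-2$ points at mutual distances at least $\epsilon$. Put an arm with gap $\epsilon$ at each of them. Add an arm $0$ at the origin with gap $1+\epsilon$, and put the best arm at distance three from the origin. This instance is $1$-Lipschitz.

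The only nonzero off-diagonal entries of $A$ are $a_{0k}=\epsilon^2/2$. By (4), every exploration path has $y_0(1)\le1/a_{00}\le2$. Each arm on the sphere therefore has $y_k(1)\ge2/\epsilon^2-2\ge1/\epsilon^2$. Hence $\underline U(\theta)\ge(K-2)/\epsilon$.

On the other hand, putting mass $2/\epsilon^2$ on arm $0$ alone is feasible, so $C(\theta)\le3/\epsilon^2$. The ratio is at least $(K-2)\epsilon/3$. ∎

## Appendix E. Proof of Theorem 5

Let $\varphi_r(x)=(r-|x|)_+^2/2$ and $\sigma(r)=\sum_{v\in h\mathbb Z^d}\varphi_r(v)$. As recalled in Section 5.4, $\varphi_r$ is positive definite exactly when $d\le3$.

### E.1 A Local Comparison

We identify a dyadic cube with the set of arms it contains. A dyadic cube $D$ of side $\ell\ge h$ is *$\epsilon$-regular* if, for some $0<r\le\epsilon\ell$:

- all its arms have gaps in $[r,(1+\epsilon)r]$;
- $a_{ik}=0$ whenever $k\in D$ and $|x_i-x_k|\ge2r$.

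**Lemma 11.** *Let $d\le3$, let $\epsilon\le1/16$, and let $D$ be $\epsilon$-regular. For every exploration path $y$ and every feasible $c$,*
$$\sum_{k\in D}\Delta_ky_k(1)\le(1+\kappa_d\sqrt\epsilon)\sum_{k\in D}\Delta_kc_k.$$

**Proof.** Let $D^-$ be the set of arms of $D$ at distance at least $2r$ from the boundary of the cube. Extend the grid to an infinite lattice, and let $D^+$ be the set of lattice points within distance $r$ of an arm of $D$. Counting along each axis gives
$$|D^-|\ge(1-8\epsilon)^d|D|,\qquad|D^+|\le(1+2\epsilon)^d|D|.$$

We have $\varphi_{(1+\epsilon)r}-\varphi_r\le2\epsilon r^2\mathbf 1_{B(0,2r)}$. The ball $B(0,2r)$ contains at most $\kappa_d$ times as many points of $h\mathbb Z^d$ as $B(0,r/2)$, on which $\varphi_r\ge r^2/8$. Hence $\sigma((1+\epsilon)r)\le(1+\kappa_d\epsilon)\sigma(r)$. The numbers
$$\alpha=\frac{|D^-|}{\sigma((1+\epsilon)r)},\qquad\beta=\frac{|D^+|}{\sigma(r)}$$
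therefore satisfy $\alpha\le\beta\le(1+\kappa_d\epsilon)\alpha$.

Only arms of $D$ contribute to $J_k$ when $k\in D^-$. Summing these constraints gives $c(D)\ge\alpha$. In the same way, $m(s):=\sum_{k\in D}y_k(s)\ge\alpha s$.

Consider the form $\mathcal E(u,v)=\sum_{i,k}u_iv_k\varphi_r(x_i-x_k)$ on the lattice. Let $u(s)$ be the restriction of $y(s)$ to $D$. Since $a_{ik}\ge\varphi_r(x_i-x_k)$ on $D$, condition (4) gives
$$\frac12\frac{d}{ds}\mathcal E(u,u)\le\sum_{k\in D}y_k'J_k(y)=s\,m'(s).$$
Integrating by parts yields $\mathcal E(u(1),u(1))\le2m(1)-\alpha$.

Because $d\le3$, the form is positive semidefinite. The Cauchy–Schwarz inequality gives
$$(m(1)\sigma(r))^2=\mathcal E(u(1),\mathbf 1_{D^+})^2\le\mathcal E(u(1),u(1))\,|D^+|\,\sigma(r).$$
Thus $m(1)^2\le\beta(2m(1)-\alpha)$, and so
$$m(1)\le\beta+\sqrt{\beta(\beta-\alpha)}\le(1+\kappa_d\sqrt\epsilon)\,c(D).$$
The gaps in $D$ agree within a factor $1+\epsilon$, which finishes the proof. ∎

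### E.2 Proof of (i) and (ii)

(i) Put $\epsilon=\sqrt{12\eta}$, and assume $\epsilon\le1/16$. For $k\in\mathcal K^-$, let $D_k$ be the smallest dyadic cube containing $x_k$ with side at least $\max(h,\Delta_k/\epsilon)$. It exists because $\Delta_k\le3\eta\le\epsilon$.

If $D_k$ is larger than one cell, its side is less than $2\Delta_k/\epsilon$. Its gaps then differ from $\Delta_k$ by at most $2\sqrt3\,\eta\Delta_k/\epsilon\le\epsilon\Delta_k/3$. Moreover, $a_{ij}>0$ implies $|x_i-x_j|<\Delta_i\le\Delta_j+\eta|x_i-x_j|$, and hence
$$|x_i-x_j|<\Delta_j/(1-\eta).\tag{11}$$
So $D_k$ is $\epsilon$-regular, with $r$ equal to its smallest gap. The maximal cubes among the $D_k$ partition $\mathcal K^-$. Summing Lemma 11 over them, with $c$ optimal, proves (i).

(ii) Fix $\epsilon\le1/16$ and put $\eta=\epsilon^2/12$. The gradient of $F$ vanishes at its maximizers. By compactness, there is $\rho\in(0,1)$ such that $|\nabla F|\le\eta$ within distance $\rho$ of the set $\{F\ge\max F-\rho\}$. Let $\delta=\epsilon\rho/4$. For small $h$, every arm with gap at most $2\delta$ lies in this set.

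If $\Delta_k\le\delta$, the cube $D_k$ has diameter at most $\rho$. The bound on the variation of its gaps from (i) therefore still holds. For $j\in D_k$ and any $i$, integration along the segment from $x_j$ to $x_i$ gives
$$\Delta_i-|x_i-x_j|\le\Delta_j-(1-\eta)\min(\rho,|x_i-x_j|).$$
So (11) also holds, and $D_k$ is $\epsilon$-regular. By Lemma 11, the arms with gap at most $\delta$ cost at most $(1+\kappa_d\sqrt\epsilon)C(\theta^h)$.

The other arms split into a number of clusters bounded independently of $h$, all at scales at least $\delta$. By (10), they cost $O(1)$.

Finally, (1) gives $a_{ik}\le\Delta_i\Delta_k/2$, and hence $C(\theta^h)\ge2/\Delta_k$ for every $k\in\mathcal K^-$. Taking a neighbour of the best arm gives $C(\theta^h)\ge2/h$. Let $h\to0$ and then $\epsilon\to0$. ∎

### E.3 Proof of (iii)

Give every grid arm the same gap $r\le\eta$, and put the best arm at distance one from the cube. This instance is $\eta$-flat, and $A=(\varphi_r(x_i-x_k))$ is symmetric. Define
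$$V(z)=2\,\mathbf 1^\top z-z^\top Az,\qquad\Gamma=\max_{z\ge0}V(z)=\max_{z\ge0,\,z\ne0}\frac{(\mathbf 1^\top z)^2}{z^\top Az}.$$
We show that $r\Gamma$ exceeds $C(\theta)$, and that the algorithm can be trapped where $V$ is close to $\Gamma$. Steps 2 and 3 follow the attractor and attainability argument of stochastic approximation (Benaïm, 1999).

*Step 1: the gap.* Let $\hat\varphi$ be the Fourier transform of $\varphi_1$. Then $\hat\varphi(0)=v_d/((d+1)(d+2))$, where $v_d$ is the volume of the unit ball. In this step, limits are taken as $h\to0$ and then $r\to0$.

Put mass $1/\sigma(r)$ on each point of the infinite lattice within distance $r$ of a grid arm. Move these masses onto the grid by clipping their coordinates. No distance to a grid arm increases, so the resulting vector is feasible. Hence
$$r^{d+1}C(\theta)\le\frac{(1+2r)^d\,r^{d+2}}{h^d\sigma(r)}\to\frac1{\hat\varphi(0)}.$$

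For $d\ge4$, Bochner's theorem gives $\omega$ with $\hat\varphi(\omega)<0$. Take $z_k=h^d(1+\cos(\omega\cdot x_k/r))$. By Riemann sums and the Riemann–Lebesgue lemma, $\mathbf 1^\top z\to1$ and $r^{-d-2}z^\top Az\to\hat\varphi(0)+\hat\varphi(\omega)/2$. Therefore
$$\liminf\frac{r\Gamma}{C(\theta)}\ge\frac{\hat\varphi(0)}{\hat\varphi(0)+\hat\varphi(\omega)/2}>1.$$

Alternatively, let $z$ be the indicator of a set $S$ of arms at mutual distances at least $r$. This gives $\Gamma\ge2|S|/r^2$. Approximating a sphere packing of density $\varrho$, we can arrange that $|S|r^d\to2^d\varrho/v_d$. The lower limit above is then at least $2^{d+1}\varrho/((d+1)(d+2))$. For the Leech lattice, $d=24$ and $\varrho=\pi^{12}/12!$, and this number exceeds $99$.

We can thus fix $\gamma_d>1$ independently of $\eta$, and then fix $r$ and $h$ with $r\Gamma>\gamma_dC(\theta)$.

*Step 2: the trap.* Along any path, put $z(s)=y(s)/s$. Condition (4) gives $y'^\top Ay=s\,\mathbf 1^\top y'$, and hence
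$$\frac d{ds}V(z(s))=\frac2s\,z^\top(Az-\mathbf 1)\ge0.\tag{12}$$

Call $z\ge0$ an *equilibrium* if $Az\ge\mathbf 1$ and $z^\top(Az-\mathbf 1)=0$. At an equilibrium, $V(z)=\mathbf 1^\top z$. Two equilibria $z,z'$ with the same support satisfy $\mathbf 1^\top z=z^\top Az'=\mathbf 1^\top z'$. So $V$ takes finitely many values at equilibria. Choose $v<\Gamma$, different from all these values, with $rv>\gamma_dC(\theta)$. Let $z^\ast$ maximize $V$. The first-order conditions give $Az^\ast\ge\mathbf 1$.

We claim that, for some $\epsilon>0$ and all large $N$, every run that is $\epsilon$-balanced from round $N$ with $|t(N)/\log N-z^\ast|\le\epsilon$ satisfies
$$V(t(n)/\log n)\ge v\quad\text{for all }n\ge N.\tag{13}$$

If not, take counterexamples with $\epsilon_j\to0$ and $N_j\to\infty$, and let $n_j$ be the first round violating (13). Along a subsequence, Lemma 6 gives a path on $[s_0,1]$ with $y(s_0)=s_0z^\ast$. It satisfies $V(z(s))\ge v$ on $(s_0,1)$ and $V(z(1))\le v$.

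If $s_0>0$, then (12) gives $V(z(1))\ge\Gamma$, a contradiction. If $s_0=0$, then $V(z(s))\equiv v$. By (12), $v$ is then the value of an equilibrium, again a contradiction. This proves the claim.

By Theorem 2, almost surely every limit point $z$ of $t(n)/\log n$ satisfies $Az\ge\mathbf 1$, and hence $\mathbf 1^\top z\ge V(z)$. Almost surely on the event (13), therefore, $\liminf\tilde R(T)/\log T\ge rv>\gamma_dC(\theta)$.

*Step 3: reaching the trap.* Take $\delta$ from Lemma 7, with this $\epsilon$ and $M=1+\max_kz_k^\ast$. For large $N$, set
$$n_k=\lceil z_k^\ast\log N+\log\log N\rceil+3\quad(k\in\mathcal K^-),\qquad n_{k^\star}=N-1-\sum_{k\in\mathcal K^-}n_k.$$
Let $E_1$ be the event that $|\bar X_i(t)-\theta_i|\le\delta$ for all $i$ and all $t\ge n_i$. Its probability tends to one as $N\to\infty$.

Suppose that $E_1$ holds and that $t_i(N)=n_i$ for all $i$. Lemma 7 applies. Condition (B1) also holds on $[N,2N]$, because $J_k(t(N))\ge\log N$. So the run is $\epsilon$-balanced from round $N$, and (13) holds. Playing each arm $n_i$ times at the start therefore proves the statement about initial sequences.

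For unmodified CKL-UCB, let $H=\theta^\star+\delta+\sqrt{2f(N)}$. Let $E_2$ be the event that $\bar X_i(t)>H$ for all $i$ and all $1\le t<n_i$. Given $\bar X_i(n_i)$, the earlier averages have a positive density and are independent of the later ones. Thus $\mathbb P[E_1\cap E_2]>0$.

On this event, consider a round $n<N$ in which $t_i(n)\le n_i$ for all $i$, and an arm $j$ with $t_j(n)=n_j$. It cannot receive a forced play. If the round is unforced, every arm has been played, and some arm has $t_i(n)<n_i$. The leader's empirical mean then exceeds $H$, whereas $b_j(n)\le H$ by (3). So $j$ is not played.

By induction, $t_i(N)=n_i$ for all $i$. Hence (13) holds with positive probability. ∎
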